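# How many views are needed to detect localized signals in three-dimensional tomography?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the detection of anomalies composed of $s$ wavelets, at unknown positions and scales, from noisy X-ray projections in $\mathbb R^3$ when a fixed dose is spent on few views. We show that, up to logarithmic factors, $\sqrt s$ random views make all such anomalies as visible as in complete data, within a factor $1-\varepsilon$. At sufficiently fine resolution no design with $o(\sqrt s)$ views achieves this, and rotation about a single axis requires at least of order $s$ views. As a consequence, detection guarantees for complete data carry over to about $\sqrt s$ views, and so does stable recovery by $\ell^1$-minimization. Earlier guarantees need a number of views linear in $s$. They rest on the restricted isometry property, which we show to fail with $o(s)$ views.

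*Keywords:* Minimax signal detection, X-ray transform, sparse-view tomography, wavelets, compressed sensing.

*AMS classification numbers:* 62G10, 44A12, 65T60, 94A20.

## 1 Introduction

In non-destructive testing and medical screening, a tomographic scan often serves only to decide whether an object differs from a known reference. Every additional view costs time, so one would like to take few of them. After subtracting the reference, the data can be modeled as

$$Y_\sigma=X_\Theta f+\sigma W. \tag{1.1}$$

Here $f$ is the deviation from the reference, $X_\Theta f$ collects its line integrals in a set $\Theta$ of directions, and $W$ is Gaussian white noise. The task is to test $f=0$ against a class of localized anomalies.

Pohlmann, Werner and Munk [13] developed a minimax theory for such problems, with tomography and linear combinations of wavelets as the guiding example. For $n$ candidate anomalies, amplitudes slightly above $\sigma\sqrt{2\log n}$ are detectable. For the span of $s$ given wavelets, the separation rate is $\sigma s^{1/4}$. Their analysis of tomography assumes that all directions are observed, while their simulations use 360 angles. With finitely many views, however, the shadows of different wavelets can cancel.

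### 1.1 Aim of the paper

We ask the following question.

> *At a fixed total dose, how many views are needed so that every anomaly made of $s$ wavelets remains as detectable as with complete data?*

The views are chosen in advance, and the anomaly may depend on them. We work with three-dimensional objects and find that the answer is $\sqrt s$, up to logarithmic factors (Theorems 3.1 and 3.2). Nothing is assumed about the positions, scales, signs or separation of the wavelets. The gain is lost if the directions lie in a plane, as they do in the usual single-axis scan.

### 1.2 Connection to existing literature

The closest result is due to Alberti, Felisi, Santacesaria and Trapasso [1]. They prove that $m\gtrsim s$ random angles, up to logarithms, allow stable recovery of planar images with $s$ non-zero wavelet coefficients. Their abstract theorem ([1, Theorem 3.11], [2, Theorem 2.4]) also applies to our setting, where it requires $m\gtrsim s\log^3 s\,\log N$ for a dictionary of size $N$. It is proved through a restricted isometry property, and Proposition 3.3 shows that this route cannot go below order $s$. We know of no earlier stability guarantee for arbitrary $s$-term wavelet expansions that is sublinear in $s$.

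In discrete tomography, exact *uniqueness* for point masses is known under weaker conditions. Generic directions are treated in [7]. By [16], a non-zero finitely supported function on $\mathbb Z^d$ with vanishing line sums in any $m$ directions has support of size at least of order $m^2$. These results concern noiseless data and also hold for coplanar directions, where the stable statement for wavelets fails by Theorem 3.2(2). Average-case guarantees for random non-negative volumes can be found in [11].

Our proof borrows several ideas. One is Maurey's sampling method [12], used for restricted isometries by Rudelson and Vershynin [15]. Two others are Córdoba's $L^2$ argument [5] and the X-ray estimate of Drury [6] and Christ [4]. That lower bounds for empirical quadratic forms can hold without the matching upper bounds is the theme of [8]. Our lower bound quantifies the principle that an edge is visible only in views tangent to it [14].

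### 1.3 Outline

Section 2 describes the model. Section 3.1 gives the bounds on the number of views, and Section 3.2 their statistical consequences. Section 4 discusses what remains open. The proofs are in Section 5.

## 2 Preliminaries

### 2.1 Detailed model assumptions

Let $\mathbb S$ be the unit sphere of $\mathbb R^3$ and $d\theta$ its uniform probability measure. The view of a real function $f$ in direction $\theta\in\mathbb S$ is

$$X_\theta f(y)=\int_{\mathbb R}f(y+t\theta)\,dt,\qquad y\in\theta^\perp .$$

A *design* is a probability measure $\Theta$ on $\mathbb S$, describing how the dose is distributed. It has *$m$ views* if it is supported on at most $m$ points. In (1.1), $X_\Theta f=(X_\theta f)_\theta$, and $W$ is white noise on the Hilbert space with norm

$$\|X_\Theta f\|^2=\int\|X_\theta f\|_{L^2(\theta^\perp)}^2\,\Theta(d\theta).$$

Thus a view of weight $p$ is observed at noise level $\sigma/\sqrt p$. For complete data, $\Theta=d\theta$, we write $X$ instead of $X_\Theta$.

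Fix an orthonormal tensor-product wavelet basis $(\psi_k)$ of $L^2(\mathbb R^3)$ that is compactly supported, of class $C^2$, and has at least two vanishing moments. Let $j_k$ be the level of $\psi_k$. For $J\ge1$, let $I$ index the wavelets with $0\le j_k\le J$ whose support meets the unit ball. Then $N=\#I$ is of order $8^J$. Put

$$u_k=2^{j_k/2}\psi_k,\qquad f_c=\sum_{k\in I}c_ku_k,\qquad \Sigma_s=\{f_c:\ c\text{ has at most }s\text{ non-zero entries}\}.$$

### 2.2 Notation

Constants $C,C_0,c_0$ depend only on the wavelet basis and on auxiliary functions fixed in the proofs. We write $a\lesssim b$ for $a\le Cb$, and $a\simeq b$ if also $b\lesssim a$. The measure of $E\subseteq\mathbb S$ is $|E|$, and $\hat f(\xi)=\int f(x)e^{-2\pi ix\cdot\xi}dx$.

The Fourier slice theorem and integration in polar coordinates give (see [10])

$$\|X_\theta f\|^2=\int_{\theta^\perp}|\hat f|^2,\qquad \int_{\mathbb S}\int_{\theta^\perp}F(\theta,\xi)\,d\xi\,d\theta=\int_{\mathbb R^3}\operatorname*{avg}_{\theta\in\mathbb S\cap\xi^\perp}F(\theta,\xi)\,\frac{d\xi}{2|\xi|}. \tag{2.1}$$

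By the wavelet characterization of $\dot H^{-1/2}$ (see [9]) and by scaling,

$$\|Xf_c\|^2=\int\frac{|\hat f_c(\xi)|^2}{2|\xi|}\,d\xi\simeq\|c\|_2^2,\qquad \sup_{\theta,k}\|X_\theta u_k\|\lesssim1. \tag{2.2}$$

We also use the theorem of Drury [6] and Christ [4] that, for $w\in L^2(\mathbb R^3)$,

$$\int_{\mathbb S}\|X_\theta w\|_{L^4(\theta^\perp)}^4\,d\theta\lesssim\|w\|_2^4. \tag{2.3}$$

### 2.3 Testing and distinguishability

Call $u$ *normalized* if $\|Xu\|=1$. For a set $\mathcal F$ of normalized functions, consider

$$H_0:f=0\qquad\text{against}\qquad H_1:f=\delta u\ \text{ for some }u\in\mathcal F,\ |\delta|\ge\mu.$$

Let $\gamma_\sigma(\Theta,\mathcal F,\mu)$ be the infimum, over possibly randomized tests based on (1.1), of the type I error plus the maximal type II error. Along $\sigma\to0$, the hypotheses are distinguishable if $\gamma_\sigma\to0$ and indistinguishable if $\gamma_\sigma\to1$.

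A single known signal $f$ is detected with signal-to-noise ratio $\|X_\Theta f\|/\sigma$. We therefore define the *efficiency* of a design by

$$\operatorname{eff}(\Theta,s)=\min_{f\in\Sigma_s\setminus\{0\}}\frac{\|X_\Theta f\|^2}{\|Xf\|^2}.$$

Its reciprocal is the worst-case factor by which the dose must be raised to match complete data.

## 3 Results

### 3.1 The number of views

#### 3.1.1 An upper bound

**Theorem 3.1.** *Let $0<\varepsilon<1/2$, $1\le s\le N$ and*

$$m\ge C\varepsilon^{-7}\sqrt s\,\log^{9/2}(2s/\varepsilon)\,\log(N/\varepsilon). \tag{3.1}$$

*Let $\Theta$ give equal weight to $m$ independent uniform directions. With probability at least $1-1/N$ we have $\operatorname{eff}(\Theta,s)\ge1-\varepsilon$, and moreover*

$$\|X_\Theta f_c\|^2\ge(1-\varepsilon)\|Xf_c\|^2-\frac{\varepsilon}{s}\|c\|_1^2\qquad\text{for all }c\in\mathbb R^I. \tag{3.2}$$

#### 3.1.2 Lower bounds

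**Theorem 3.2.** *Let $\Theta$ be any design with $m$ views.*

1. *If $s\le2^{8J/5}$, then $\operatorname{eff}(\Theta,s)\le Cm/\sqrt s$.*
2. *If $s\le2^{4J/5}$ and all directions lie in a plane through the origin, then $\operatorname{eff}(\Theta,s)\le C(m/s)^{2/3}$.*

The exponent $1/2$ in (3.1) is therefore optimal. Since $2^{8J/5}\simeq N^{8/15}$, part 1 covers the whole sparse regime $s\le\sqrt N$ for large $N$.

The inequality in Theorem 3.1 is necessarily one-sided.

**Proposition 3.3.** *If $s\le c_02^J$, then for every design with $m$ views there is a non-zero $f\in\Sigma_s$ with $\|X_\Theta f\|^2\ge c_0(s/m)\|Xf\|^2$.*

### 3.2 Consequences for detection and recovery

#### 3.2.1 Alternatives given by finite collections

Here $J,s,m$ and the designs may depend on $\sigma$. A family $(\mathcal F_\sigma)$ is *admissible* if each $\mathcal F_\sigma$ consists of $n_\sigma<\infty$ normalized elements of $\Sigma_s$ and $n_\sigma\to\infty$ as $\sigma\to0$.

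**Corollary 3.4.**

1. *If $m/(\sqrt s\log^{11/2}N)\to\infty$, there are designs $\Theta_\sigma$ with $m$ views such that, for every admissible family and every $\eta>0$,*
$$\gamma_\sigma\big(\Theta_\sigma,\mathcal F_\sigma,(1+\eta)\sigma\sqrt{2\log n_\sigma}\big)\to0.$$
2. *If $m/\sqrt s\to0$ and $s\le2^{8J/5}$, then for any designs $\Theta_\sigma$ with $m$ views there is an admissible family such that, for every $M>0$,*
$$\gamma_\sigma\big(\Theta_\sigma,\mathcal F_\sigma,M\sigma\sqrt{\log n_\sigma}\big)\to1.$$

Thus $\sqrt s$ is, up to logarithms, the number of views at which the complete-data guarantee [13, Theorem 3.1] is retained, including its constant.

#### 3.2.2 Alternatives given by linear spans

**Corollary 3.5.** *Let $\Theta$ satisfy the conclusion of Theorem 3.1.*

1. *For every $I'\subseteq I$ with $\#I'\le s$, every normalized $\mathcal F\subseteq\operatorname{span}\{u_k:k\in I'\}$ and all $\mu,\sigma>0$,*
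$$\gamma_\sigma\big(\Theta,\mathcal F,\mu/\sqrt{1-\varepsilon}\big)\le\gamma_\sigma(d\theta,\mathcal F,\mu).$$
2. *If $\mathcal F$ consists of all normalized elements of $\Sigma_s$ and $\mu\ge6\sigma\sqrt{s\log N/(1-\varepsilon)}$, then $\gamma_\sigma(\Theta,\mathcal F,\mu)\le2/N$.*

**Remark:** By part 1, one design attains the rate $\sigma s^{1/4}$ for all candidate sets of size $s$ at once. By (2.2) and the lower bound for sparse vectors in [3], the rate in part 2 is the minimax rate for complete data when $s\le N^{1/2-\eta}$ for a fixed $\eta>0$.

#### 3.2.3 Recovery

**Corollary 3.6.** *Let $\Theta$ satisfy (3.2) with a sufficiently small constant $\varepsilon$. Let $c\in\mathbb R^I$ and $\|y-X_\Theta f_c\|\le\eta$. If $\tilde c$ minimizes $\|\tilde c\|_1$ subject to $\|y-X_\Theta f_{\tilde c}\|\le\eta$, then*

$$\|\tilde c-c\|_2\lesssim\eta+s^{-1/2}\min_{\#I'\le s}\sum_{k\notin I'}|c_k|.$$

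This is the form of the error bound in [1, 2], obtained from about the square root of the number of views required there.

## 4 Discussion

In three dimensions, about $\sqrt s$ well-spread views preserve the detectability of all $s$-term wavelet anomalies, whereas a single-axis scan needs at least of order $s$.

Several questions remain. There is a logarithmic gap between Theorems 3.1 and 3.2, and the powers in (3.1) have not been optimized. Our designs are random, and an explicit one would be of interest. The lower bound concerns guarantees that hold uniformly over anomalies. It does not determine the number of views needed for one particular alternative, such as that of Corollary 3.5(2).

## 5 Proofs

### 5.1 Proof of the upper bound

We first work in a single frequency band. There we compare the energy in a view with a smoothed energy that ignores cancellation between distant points. The smoothed energy is easy to control. The main step shows that the directions in which distant points do cancel are caught by small sets with short descriptions. A description needs only about $\sqrt s$ sample points of the anomaly, because cancellation involves *pairs* of points. Random directions cannot concentrate on any such set.

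#### 5.1.1 A single frequency band

Fix a smooth radial function $0\le\chi\le1$ supported in $\{1\le|\xi|\le4\}$. For $K\ge1$ and $R\ge2$, let $\mathcal G$ be the set of real functions $g$ supported in $\{|x|\le R\}$ with $\|g\|_2\le1$ and $\|g\|_1\le K$. Put

$$T(\theta)=\int_{\theta^\perp}\chi|\hat g|^2.$$

**Proposition 5.1.** *Let $0<\varepsilon<1/2$, $\ell=\log(2K/\varepsilon)$ and $m\ge C\varepsilon^{-7}K\ell^{9/2}\log(RK/\varepsilon)$. For independent uniform $\theta_1,\dots,\theta_m$, with probability at least $1-1/R$,*

$$\frac1m\sum_{i=1}^mT(\theta_i)\ge\int_{\mathbb S}T\,d\theta-C\varepsilon\qquad\text{for all }g\in\mathcal G.$$

Since $\int T\le1/2$, we may assume that $\varepsilon$ is smaller than a suitable constant. Set

$$L=\lceil K\ell^{1/2}/\varepsilon\rceil,\qquad P=\ell^3\varepsilon^{-5},\qquad\delta=\varepsilon^2/\ell.$$

Then

$$\log L\lesssim\ell,\qquad K^2/L^2\le\delta,\qquad \ell/P=\varepsilon\delta^2. \tag{5.1}$$

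Let $\kappa=L^3\kappa_0(L\,\cdot)$, where $\kappa_0$ is a fixed smooth even probability density supported in the unit ball. Its Fourier transform satisfies $0\le1-\hat\kappa(z)\lesssim\min(1,|z|^2/L^2)$. The integral of $\kappa$ over any affine plane is at most $C_0L$.

For a symmetric set $S\subseteq\mathbb S$, let $\chi_S(\xi)=\chi(\xi)\mathbf 1_S(\xi/|\xi|)$ and define

$$T_S(\theta)=\int_{\theta^\perp}\chi_S|\hat g|^2,\qquad A_S(\theta)=\int_{\theta^\perp}\chi_S\,(|\hat g|^2*\kappa),$$

$$k_{S,\theta}(z)=\int_{\theta^\perp}\chi_S(\xi)e^{2\pi i\xi\cdot z}d\xi,\qquad\Gamma_{S,\theta}=(1-\hat\kappa)k_{S,\theta},\qquad\Lambda_{S,\theta}=g*\Gamma_{S,\theta}.$$

We write $A=A_{\mathbb S}$, so that $A\le C_0L$. The kernel $\Gamma_{S,\theta}$ is real, even and Lipschitz with a constant $C$. Expanding $|\hat g|^2$ gives

$$T_S(\theta)-A_S(\theta)=\iint g(x)g(y)\Gamma_{S,\theta}(x-y)\,dx\,dy. \tag{5.2}$$

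Put $F_\eta(x)=\int_{\theta^\perp}\chi_S(\xi)\hat g(\xi+\eta)e^{2\pi i\xi\cdot x}d\xi$. Then

$$\Lambda_{S,\theta}(x)=F_0(x)-\int e^{2\pi i\eta\cdot x}F_\eta(x)\kappa(\eta)\,d\eta.$$

Hence $|\Lambda_{S,\theta}|\le F^*_{S,\theta}:=|F_0|+\int|F_\eta|\kappa(\eta)\,d\eta$, and this majorant is constant along lines parallel to $\theta$. Plancherel's theorem and the inequalities of Minkowski and Cauchy–Schwarz give

$$\|F^*_{S,\theta}\|_{L^2(\theta^\perp)}^2\le2(T_S+A_S)(\theta),\qquad\|F^*_{S,\theta}\|_\infty^2\le2(T_S+A_S)(\theta)\int_{\theta^\perp}\chi_S. \tag{5.3}$$

#### 5.1.2 Two auxiliary lemmas

The function $d(\omega,\omega')=|\omega\times\omega'|$ is a metric on $\mathbb S$ modulo sign. Let $B(\omega,r)\subseteq\mathbb S$ denote its closed balls, which are symmetric sets.

**Lemma 5.2.** *Let $\Omega$ be a finite union of balls whose radii sum to at most $\rho$. Then*

$$\sup_\theta\int_{\theta^\perp}\chi_\Omega\lesssim\rho,\qquad\sup_z\int_{\mathbb S}|\Gamma_{\mathbb S,\theta}(z)|\,d\theta\lesssim L^{-2},\qquad\sup_z\int_{\mathbb S}\Gamma_{\Omega,\theta}(z)^2\,d\theta\lesssim\rho\,\ell L^{-2}.$$

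*Proof.* A ball of radius $r$ meets a great circle in length $\lesssim r$, which gives the first bound.

As $\chi$ is smooth, $|k_{\mathbb S,\theta}(z)|\lesssim(1+|\theta\times z|)^{-3}$. The integral of this over $\theta$ is $\lesssim(1+|z|)^{-2}$. Multiplying by $1-\hat\kappa(z)$ gives the second bound.

For the third, radial integration by parts shows that

$$|k_{\Omega,\theta}(z)|\lesssim\int_{\mathbb S\cap\theta^\perp}p,\qquad p(\omega)=\mathbf 1_\Omega(\omega)(1+|\omega\cdot z|)^{-2}.$$

Two independent uniform points on a uniform great circle form a uniformly distributed angle, whereas on $\mathbb S$ the angle has density $\frac12\sin$. Both joint laws are rotation invariant, so

$$\int_{\mathbb S}k_{\Omega,\theta}(z)^2\,d\theta\lesssim\iint\frac{p(\omega)p(\omega')}{d(\omega,\omega')}\,d\omega\,d\omega'.$$

The part of a ball of radius $r$ on which $|\omega\cdot z|\le t$ has measure $\lesssim rt/|z|$. Therefore the integral of $p$ over any such ball is $\lesssim\min\{r^2,r/(1+|z|)\}$. Summing over the balls of $\Omega$, and over dyadic radii, respectively, yields

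$$\int p\lesssim\frac{\rho}{1+|z|},\qquad\sup_\omega\int\frac{p(\omega')\,d\omega'}{d(\omega,\omega')}\lesssim\frac{\log(2+|z|)}{1+|z|}.$$

Finally, $(1-\hat\kappa(z))^2(1+|z|)^{-2}\log(2+|z|)\lesssim\ell L^{-2}$. ∎

The next lemma needs no upper bound on the variance.

**Lemma 5.3.** *Let $\mathbf x_1,\dots,\mathbf x_v,\mathbf y_1,\dots,\mathbf y_v$ be i.i.d. Let $H$ be a real symmetric kernel with $|H|\le1$ and $v|\mathbb EH(\mathbf x,\mathbf y_1)|\le1$ for all $\mathbf x$. Put*

$$h=\sum_{a,a'}H(\mathbf x_a,\mathbf y_{a'}),\qquad q=\Big(\sum_{a,a'}H(\mathbf x_a,\mathbf y_{a'})^2\Big)^{1/2}.$$

*If $|\mathbb Eh|\ge5$, then $p:=\mathbb P(\max(|h|,q)\ge1)\gtrsim1$.*

*Proof.* We may assume $p\le1/4$. Let $D=\{\mathbf x:v\,\mathbb EH(\mathbf x,\mathbf y_1)^2>8\}$. For $\mathbf x\in D$, the sum $\sum_{a'}H(\mathbf x,\mathbf y_{a'})^2$ has mean above $8$ and variance at most its mean. So it is at least $1$ with probability at least $1/2$. It follows that

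$$\mathbb P(\text{some }\mathbf x_a\in D)\le2p\le\tfrac12,\qquad\text{hence}\qquad v\,\mathbb P(\mathbf x_1\in D)\le1.$$

Let $H'(\mathbf x,\mathbf y)=H(\mathbf x,\mathbf y)\mathbf 1\{\mathbf x,\mathbf y\notin D\}$, with corresponding sum $h'$. Then $\mathbb P(h\ne h')\le4p$ and $v|\mathbb EH'(\mathbf x,\mathbf y_1)|\le2$. Inclusion–exclusion gives $|\mathbb Eh-\mathbb Eh'|\le3$. In particular $M:=(\mathbb Eh'^2)^{1/2}\ge2$.

Consider the orthogonal Hoeffding decomposition

$$h'=\mathbb Eh'+\sum_ar(\mathbf x_a)+\sum_{a'}r(\mathbf y_{a'})+h_0,\qquad h_0=\sum_{a,a'}H_0(\mathbf x_a,\mathbf y_{a'}).$$

Here $r$ is centered and $H_0$ is symmetric and centered in each variable. Moreover $|r|,|H_0|\le4$, $\sup_{\mathbf x}v\,\mathbb EH_0(\mathbf x,\mathbf y_1)^2\lesssim1$ and $v^2\,\mathbb EH_0^2\le M^2$.

Independent centered vectors in a Hilbert space satisfy

$$\mathbb E\Big\|\sum\zeta_a\Big\|^4\le3\Big(\sum\mathbb E\|\zeta_a\|^2\Big)^2+\sum\mathbb E\|\zeta_a\|^4. \tag{5.4}$$

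So the two linear terms have fourth moments $\lesssim M^4$. Let $Z=\sum_{a'}H_0(\cdot,\mathbf y_{a'})$, with its norm taken in $L^2$ of the law of $\mathbf x_1$. Apply (5.4) conditionally on the $\mathbf y_{a'}$, and then to each of the resulting terms:

$$\mathbb Eh_0^4\le3v^2\,\mathbb E\|Z\|^4+v\,\mathbb EZ(\mathbf x_1)^4\lesssim(v^2\mathbb EH_0^2)^2+v^2\mathbb EH_0^2\lesssim M^4.$$

Thus $\mathbb Eh'^4\lesssim M^4$. By the Paley–Zygmund inequality, $1\lesssim\mathbb P(|h'|\ge M/2)\le5p$. ∎

#### 5.1.3 Directions with cancellation

For $\varepsilon\le b\le C_0L$, define

$$D_b(g)=\{\theta:\ b\le A(\theta)<2b,\ \ T(\theta)\le A(\theta)-\varepsilon b\}.$$

A view in $D_b(g)$ can lose energy of order $b$. This is compensated by the factors $1/b$ in the following lemma.

**Lemma 5.4.** *There is a finite family $\mathcal E_b$ of Borel subsets of $\mathbb S$, not depending on $g$, with*

$$\log\#\mathcal E_b\lesssim(PL/b)\log(RL)$$

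*and with the following property. For each $g\in\mathcal G$ there is a random $E\in\mathcal E_b$ such that*

$$\mathbb E|E|\lesssim\frac{\varepsilon}{\ell b},\qquad\mathbb P(\theta\in E)\gtrsim1\quad\text{for every }\theta\in D_b(g).$$

*Proof.* **Step 1: Concentrated frequencies.** Fix a Euclidean $1/L$-net of $\mathbb S$ with $\lesssim L^2$ points. Let $\pi(\xi)$ be a net point nearest to $\xi/|\xi|$. Let $\lambda$ be the image of $|\hat g|^2d\xi$ under $\pi$, a measure of mass at most $1$.

Call a net point $\omega$ *heavy* if $\lambda(B(\omega,r))>rb/P$ for some $r\in\{1/L,2/L,\dots,1\}$. Among these balls, select disjoint ones $B(\omega_l^*,r_l)$ greedily in order of decreasing radius. Then $\sum r_l\le P/b$, so at most $PL/b$ balls are selected. The balls $B(\omega_l^*,2r_l)$ cover all heavy points. Put

$$\Omega=\bigcup_lB(\omega_l^*,5r_l),\qquad Z_\theta=\{\omega\in\mathbb S:|\omega\cdot\theta|\le3/L\},$$

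and let $\lambda'$ be the restriction of $\lambda$ to the points that are not heavy.

Suppose $\xi'\in\theta^\perp\cap\operatorname{supp}\chi$ and $|\xi-\xi'|\le1/L$. Then $\pi(\xi)$ is within $3/L$ of $\xi'/|\xi'|$. So $\pi(\xi)\in Z_\theta$, and $\pi(\xi)$ is not heavy if $\xi'/|\xi'|\notin\Omega$. Hence

$$A(\theta)\le C_0L\lambda(Z_\theta),\qquad A_{\Omega^c}(\theta)\le C_0L\lambda'(Z_\theta). \tag{5.5}$$

Two bands satisfy $|Z_\omega\cap Z_{\omega'}|\lesssim L^{-2}/(L^{-1}+d(\omega,\omega'))$. Summing over dyadic distances and using the definition of heaviness, we get

$$\int_{\mathbb S}\big(L\lambda'(Z_\theta)\big)^2d\theta\lesssim\iint\frac{\lambda'(d\omega)\lambda'(d\omega')}{L^{-1}+d(\omega,\omega')}\lesssim\frac{\ell b}{P}=\varepsilon\delta^2b. \tag{5.6}$$

**Step 2: A sample of frequencies.** Let $n=\lceil8C_0L/(\varepsilon b)\rceil$. Draw $\omega_1,\dots,\omega_n$ independently from $\lambda$, a draw being void with the remaining probability. Let $U=\bigcup_aZ_{\omega_a}$, and let $U^+$ be its $1/L$-neighborhood in $\mathbb S$. Let $U_2$ be the set of $\theta$ that lie in $Z_{\omega_a}$ for at least two indices $a$ for which $\omega_a$ is not heavy. By construction and by (5.6),

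$$|U^+|\lesssim\frac1{\varepsilon b},\qquad\mathbb E|U_2|\le n^2\int\lambda'(Z_\theta)^2d\theta\lesssim\frac{\delta^2}{\varepsilon b}. \tag{5.7}$$

A circle $\mathbb S\cap\xi^\perp$ meets the cap $\{|\theta'-\theta|\le1/L\}$ in length $\lesssim1/L$, and only if $\pi(\xi)\in Z_\theta$. Thus (2.1) gives

$$L^2\int_{|\theta'-\theta|\le1/L}T_{\Omega^c}(\theta')\,d\theta'\lesssim L\lambda'(Z_\theta).$$

Put $e=T_{\Omega^c}+A_{\Omega^c}$. Integrate the last bound over $\theta\in U^+$, and use (5.5)–(5.7) and Cauchy–Schwarz. For every outcome of the sample we obtain

$$\int_Ue\,d\theta\lesssim\int_{U^+}L\lambda'(Z_\theta)\,d\theta\lesssim\delta. \tag{5.8}$$

**Step 3: A sample of points.** Let $w=|g|$. Define a signed point $\mathbf x=(x,\varsigma)$ as follows. With probability $\|g\|_1/K$, draw $x$ from the density $w/\|g\|_1$ and put $\varsigma=\operatorname{sign}g(x)$. Otherwise put $\mathbf x=(0,0)$. Thus $\mathbb E[\varsigma F(x)]=K^{-1}\int gF$ for bounded $F$.

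Let $v=\lceil PL/b\rceil$, and draw $2v$ independent signed points, independently of Step 2. Define $h(\theta)$ and $q(\theta)$ as in Lemma 5.3, with the kernel

$$H_\theta\big((x,\varsigma),(y,\varsigma')\big)=\frac{K^2}{v^2}\,\varsigma\varsigma'\,\Gamma_{\Omega,\theta}(x-y).$$

By (5.2), $\mathbb Eh(\theta)=T_\Omega(\theta)-A_\Omega(\theta)$.

Let $t=\varepsilon b/10$. Round the points to a fixed grid whose mesh is a small constant times $\varepsilon^2/K^2$, and call the resulting statistics $\tilde h,\tilde q$. Since $\Gamma_{\Omega,\theta}$ is Lipschitz and $b\ge\varepsilon$, they differ from $h,q$ by at most $t/4$. Define

$$E=U_2\cup\{\theta\in U:\ \max(|\tilde h(\theta)|,\tilde q(\theta))\ge3t/4\}.$$

This set is determined by the selected balls, the points $\omega_a$ with their labels (heavy, not heavy or void), and the rounded signed points. These are $\lesssim PL/b$ items, each from a fixed list of size at most $(RL)^C$. Let $\mathcal E_b$ consist of all sets arising from such data. It has the stated size.

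**Step 4: The set $E$ catches $D_b(g)$.** Let $\theta\in D_b(g)$. If $A_{\Omega^c}(\theta)\ge\varepsilon b/2$, then $n\lambda'(Z_\theta)\ge4$ by (5.5). Chebyshev's inequality then gives $\mathbb P(\theta\in U_2)\ge1/2$.

Otherwise,

$$\mathbb Eh(\theta)\le T(\theta)-A(\theta)+A_{\Omega^c}(\theta)\le-5t.$$

Lemma 5.2 with $\rho=5P/b$, together with (5.3), $K\le L$ and $T(\theta)\le A(\theta)<2b$, yields

$$|H_\theta|\lesssim\frac{K^2}{v^2}\frac Pb\le\frac bP,\qquad v|\mathbb EH_\theta(\mathbf x,\mathbf y_1)|\le\frac Kv\|\Lambda_{\Omega,\theta}\|_\infty\lesssim\frac b{\sqrt P}.$$

Both left-hand sides are at most $t$ for small $\varepsilon$, because $P\ge\varepsilon^{-5}$. Lemma 5.3 applied to $H_\theta/t$ shows that $\max(|h(\theta)|,q(\theta))\ge t$ with probability $\gtrsim1$. Independently of this, $\theta\in U$ with probability at least $1/2$, by (5.5). So $\mathbb P(\theta\in E)\gtrsim1$ in both cases.

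**Step 5: The set $E$ is small.** Fix the sample of Step 2. We claim that

$$\int_U\mathbb E\max(|h(\theta)|,q(\theta))\,d\theta\lesssim\delta. \tag{5.9}$$

Given this, Markov's inequality and (5.7) give $\mathbb E|E|\lesssim\delta/(\varepsilon b)=\varepsilon/(\ell b)$, which finishes the proof.

The conditional expectation of $h$ given $\mathbf x_1,\dots,\mathbf x_v$ is

$$h_1=\frac Kv\sum_a\varsigma_a\Lambda_{\Omega,\theta}(x_a).$$

Let $h_2$ be its analogue for the $\mathbf y_{a'}$. The degenerate part $h-h_1-h_2+\mathbb Eh$ has second moment at most $\mathbb Eq^2$. Therefore

$$\mathbb E\max(|h|,q)\le3\,\mathbb E|h_1|+2(\mathbb Eq^2)^{1/2}.$$

By Lemma 5.2 and (5.1),

$$\int_{\mathbb S}\mathbb Eq^2\,d\theta\lesssim\frac{K^4}{v^2}\cdot\frac{P\ell}{bL^2}\le\frac{\ell b}P=\varepsilon\delta^2b.$$

Cauchy–Schwarz and (5.7) then give $\int_U(\mathbb Eq^2)^{1/2}d\theta\lesssim\delta$.

To treat $h_1$, write $\Lambda_{\Omega,\theta}=\Lambda_{\mathbb S,\theta}-\Lambda_{\Omega^c,\theta}$ and correspondingly $h_1=h_1'-h_1''$. By Lemma 5.2,

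$$\int_{\mathbb S}\mathbb E|h_1'|\,d\theta\le\int_{\mathbb S}\iint w(x)w(y)|\Gamma_{\mathbb S,\theta}(x-y)|\,dx\,dy\,d\theta\lesssim\frac{K^2}{L^2}\le\delta.$$

By (5.2), $|\mathbb Eh_1''|\le e(\theta)$. Let $\tau=\delta^{-1/2}$. Split $h_1''$ into two sums, according to whether the line through $x_a$ in direction $\theta$ has $X_\theta w\le\tau$ or $X_\theta w>\tau$. Write $F^*=F^*_{\Omega^c,\theta}$ and use (5.3). The first sum has variance at most

$$\frac Kv\int_{\{X_\theta w\le\tau\}}X_\theta w\,(F^*)^2\le\frac{2K\tau}ve(\theta).$$

The second has first absolute moment at most

$$\int_{\{X_\theta w>\tau\}}X_\theta w\,F^*\le\tau^{-1}\|X_\theta w\|_4^2\sqrt{2e(\theta)}.$$

Centering both sums, we obtain

$$\mathbb E|h_1''|\lesssim e+\sqrt{K\tau e/v}+\tau^{-1}\|X_\theta w\|_4^2\sqrt e.$$

Integrate over $U$, using Cauchy–Schwarz, (2.3), (5.7), (5.8) and $K/v\le b/P$:

$$\int_U\mathbb E|h_1''|\,d\theta\lesssim\delta+\Big(\frac{\tau\delta}{\varepsilon P}\Big)^{1/2}+\tau^{-1}\delta^{1/2}\lesssim\delta.$$

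The last step uses $1/(\varepsilon P)\le\delta^2$ from (5.1). This proves (5.9). ∎

#### 5.1.4 Proof of Proposition 5.1

**The smoothed energy.** We have $A(\theta)=\int|\hat g|^2\alpha_\theta$, where

$$\alpha_\theta(\xi)=\int_{\theta^\perp}\chi(\xi')\kappa(\xi'-\xi)\,d\xi'.$$

This function takes values in $[0,C_0L]$, vanishes for $|\xi|>5$ and has Lipschitz constant $\lesssim L^2$. By (2.1), its mean over $\theta$ is at most $1/2$.

For fixed $\xi$, Bernstein's inequality shows that $m^{-1}\sum_i\alpha_{\theta_i}(\xi)$ falls below its mean by more than $\varepsilon$ with probability at most $\exp(-m\varepsilon^2/(CL))$. Take a union bound over a grid of mesh $\varepsilon/L^2$, which has $\lesssim L^9$ relevant points. With probability at least $1-1/(2R)$, for all $g\in\mathcal G$,

$$\frac1m\sum_iA(\theta_i)\ge\int A\,d\theta-C\varepsilon\ge\int T\,d\theta-C\varepsilon. \tag{5.10}$$

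The second inequality holds, with a larger $C$, because $\int|T-A|\lesssim K^2/L^2$ by (5.2) and Lemma 5.2.

**The loss through cancellation.** Let $b$ range over the values $2^l\varepsilon\le C_0L$ with $l\ge0$. There are $\lesssim\ell$ of them. Write $\mathcal N(E)=\#\{i:\theta_i\in E\}$. For a fixed set $E$ we have $\mathbb Ee^{\mathcal N(E)}\le e^{2m|E|}$. Markov's inequality and a union bound show that, with probability at least $1-1/(2R)$,

$$\mathcal N(E)\le2m|E|+C(PL/b)\log(RL)\qquad\text{for all }b\text{ and all }E\in\mathcal E_b.$$

Fix directions for which this and (5.10) hold, and let $g\in\mathcal G$ be arbitrary. Averaging over the random set of Lemma 5.4 gives

$$\frac bm\mathcal N(D_b(g))\lesssim\frac bm\mathbb E\mathcal N(E)\lesssim\frac\varepsilon\ell+\frac{PL\log(RL)}m\lesssim\frac\varepsilon\ell,$$

by the assumption on $m$. The definition of $D_b(g)$ implies the pointwise inequality

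$$T\ge(1-\varepsilon)A-\varepsilon-\sum_b2b\,\mathbf 1_{D_b(g)}.$$

Average it over $\theta_1,\dots,\theta_m$ and apply (5.10). ∎

#### 5.1.5 Proof of Theorem 3.1

Choose a smooth radial $\chi_0\ge0$ supported in $\{1\le|\xi|\le4\}$ with $\sum_{j\in\mathbb Z}\chi_0(2^{-j}\xi)=1$ for $\xi\neq0$. Let $\varphi=\Delta\varphi_0$, where $\varphi_0$ is a smooth radial probability density whose support is so small that $|\hat\varphi|\ge1$ on this annulus. Take $\chi=\chi_0/|\hat\varphi|^2$.

For $f=f_c$, put $g_j=\varphi*\big(4^{-j}f(2^{-j}\cdot)\big)$, and let $T_j$ be the function $T$ belonging to $g_j$. Then

$$T_j(\theta)=\int_{\theta^\perp}\chi_0(2^{-j}\xi)|\hat f(\xi)|^2d\xi,\qquad\sum_jT_j(\theta)=\|X_\theta f\|^2.$$

We need three estimates. First, $\sum_j2^{-j}|\hat\varphi(2^{-j}\xi)|^2\lesssim1/|\xi|$, so

$$\sum_j\|g_j\|_2^2\lesssim\|Xf\|^2.$$

Second, $4^{-j}u_k(2^{-j}\cdot)$ has $L^1$ norm $\lesssim2^{j-j_k}$, and its Laplacian has $L^1$ norm $\lesssim2^{j_k-j}$. Its convolution with $\varphi$ therefore has $L^1$ norm $\lesssim2^{-|j-j_k|}$, so

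$$\sum_j\|g_j\|_1\lesssim\|c\|_1.$$

Third, with $J'=J+\lceil\log_2(1/\varepsilon)\rceil$, (2.1) and (2.2) give

$$\sum_{j>J'}\int T_j\,d\theta\le2^{-J'}\|f\|_2^2\le2^{J-J'}\|c\|_2^2\lesssim\varepsilon\|Xf\|^2.$$

For $j\le J'$, the function $g_j$ is supported in the ball of radius $R=CN/\varepsilon$. Apply Proposition 5.1 with $K=\sqrt s$ to each non-zero $g_j$ divided by $\max(\|g_j\|_2,\|g_j\|_1/K)$. On a single event of probability at least $1-1/N$, for all $c$ and all $j\le J'$,

$$\frac1m\sum_iT_j(\theta_i)\ge\int T_j\,d\theta-C\varepsilon\big(\|g_j\|_2^2+s^{-1}\|g_j\|_1^2\big).$$

Sum over $j\le J'$, and use $T_j\ge0$ for $j>J'$:

$$\|X_\Theta f\|^2\ge(1-C\varepsilon)\|Xf\|^2-C\varepsilon s^{-1}\|c\|_1^2.$$

If $f\in\Sigma_s$, then $s^{-1}\|c\|_1^2\le\|c\|_2^2\lesssim\|Xf\|^2$. Replacing $\varepsilon$ by a small constant multiple of itself proves both claims. ∎

### 5.2 Proofs of the lower bounds

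*Proof of Theorem 3.2.* Let $n=0$ in case 1 and $n=1$ in case 2. Fix a non-zero $\varrho\in C_c^\infty(-\frac12,\frac12)$. For $a\ge1$ and an orthonormal frame $(\omega,\omega',\omega'')$, put

$$F(x)=\varrho(a\,\omega\cdot x)\,\varrho(\omega'\cdot x)\,\varrho(a^n\omega''\cdot x),\qquad f=a^{-1}\partial_\omega F.$$

In case 2, we take $\omega''$ normal to the plane of directions.

The function $f$ is supported in a box $Q$ of volume $V=a^{-1-n}$ inside the unit ball. It satisfies $\|f\|_2^2\simeq V$ and $|\nabla^rf|\lesssim a^r$ for $r\le2$. Jensen's inequality applied to $\int|\hat f|^2/|\xi|$ gives

$$\|Xf\|^2\gtrsim\|f\|_2^3/\|\nabla f\|_2\gtrsim V/a. \tag{5.11}$$

**Choice of $\omega$.** Let $\theta$ be a direction of the design and $\alpha=|\theta\cdot\omega|$. We have $\partial_\theta F=a(\theta\cdot\omega)f+O(\mathbf 1_Q)$ and $X_\theta\partial_\theta F=0$. Hence $|X_\theta f|\lesssim(a\alpha)^{-1}X_\theta\mathbf 1_Q$. Since $X_\theta\mathbf 1_Q$ is at most $(a\alpha)^{-1}$ and has integral $V$,

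$$\|X_\theta f\|^2\lesssim V(a\alpha)^{-3}.$$

Draw $\omega$ uniformly from $\mathbb S$ in case 1, and from the great circle orthogonal to $\omega''$ in case 2. In both cases $\mathbb P(\alpha\le t)\le t$. So with probability at least $1/2$, all $m$ directions have $\alpha\ge1/(2m)$. Also $\mathbb E[\alpha^{-3}\mathbf 1\{\alpha\ge1/(2m)\}]\lesssim m^2$. By Markov's inequality there is an $\omega$ with

$$\|X_\Theta f\|^2\lesssim(m/a)^2\,V/a. \tag{5.12}$$

**Expansion in the dictionary.** Let $c_k=2^{-j_k/2}\langle f,\psi_k\rangle$ for $k\in I$. Estimating directly, or integrating by parts twice using the vanishing moments, we find

$$\sum_{j_k=j}|c_k|\lesssim V\min(2^j,a^22^{-j}),\qquad\text{hence}\qquad\|c\|_1\lesssim aV.$$

The difference $f-f_c$ consists of the levels $j>J$ and of boundedly many scaling functions of level $0$. The former have squared $L^2$ norm $\lesssim2^{-4J}a^4V$. The latter have coefficients $\lesssim V/a$, by one integration by parts. As $f-f_c$ is supported in a fixed ball, for all $\theta$,

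$$\|X_\theta(f-f_c)\|^2\lesssim\|f-f_c\|_2^2\lesssim(a^52^{-4J}+a^{-2})\,V/a.$$

**Reduction to $s$ terms.** Draw $k_1,\dots,k_s$ independently with probabilities $|c_k|/\|c\|_1$, and put

$$\tilde f=\frac{\|c\|_1}s\sum_i\operatorname{sign}(c_{k_i})u_{k_i}\in\Sigma_s,$$

with $\tilde f=0$ if $c=0$. Then $\mathbb E\tilde f=f_c$. By (2.2), for all $\theta$,

$$\mathbb E\|X_\theta(\tilde f-f_c)\|^2\lesssim\|c\|_1^2/s\lesssim(a^{2-n}/s)\,V/a.$$

Integrate this against $\Theta+d\theta$ and use (5.12). For some outcome,

$$\|X_\Theta\tilde f\|^2+\|X(\tilde f-f)\|^2\lesssim\beta V/a,\qquad\beta=\frac{m^2}{a^2}+\frac{a^{2-n}}s+a^52^{-4J}.$$

If $\beta$ is below a small constant, (5.11) gives $\operatorname{eff}(\Theta,s)\lesssim\beta$. Otherwise the same bound holds because $\operatorname{eff}(\Theta,s)\lesssim1$ by (2.2).

In case 1 we may assume $m\le\sqrt s$. The choice $a^2=m\sqrt s$ gives $\beta\le(2+s^{5/2}2^{-4J})\,m/\sqrt s$.

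In case 2 we may assume $m\le s$. The choice $a^3=m^2s$ gives $\beta\le(2+s^52^{-4J})(m/s)^{2/3}$. ∎

*Proof of Proposition 3.3.* Some view $\theta$ has weight at least $1/m$. Consider the mother wavelet that is a wavelet in the $i$-th coordinate and a scaling function in the other two. Near the origin its Fourier transform vanishes only on $\{\xi_i=0\}$. So its view is non-zero unless $\theta$ is parallel to the $i$-th axis. By compactness, some mother wavelet $\psi$ has $\|X_\theta\psi\|\gtrsim1$.

Choose $s$ points $l\in\mathbb Z^3$ with $|l|\lesssim s$ within distance $1$ of the line $\mathbb R\theta$. Since $s\le c_02^J$, the corresponding translates of $\psi$ at level $J$ belong to the dictionary. By pigeonholing, $s'\gtrsim s$ of the points have projections onto $\theta^\perp$ within a small constant distance of each other.

Since $\|X_\theta\psi(\cdot-y)-X_\theta\psi\|\lesssim|y|$, the corresponding functions $X_\theta u_k$ have pairwise inner products $\gtrsim1$. The sum $f$ of these $u_k$ therefore satisfies $\|X_\Theta f\|^2\gtrsim s'^2/m$, while $\|Xf\|^2\simeq s'$. ∎

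### 5.3 Remaining proofs

*Proof of Corollary 3.4.* (1) Let $\varepsilon=\varepsilon_\sigma\to0$ so slowly that (3.1) holds, and take a design from Theorem 3.1. As in [13], reject if

$$\max_{u\in\mathcal F_\sigma}\frac{|\langle Y_\sigma,X_\Theta u\rangle|}{\sigma\|X_\Theta u\|}>(1+\eta/2)\sqrt{2\log n_\sigma}.$$

The type I error tends to zero by the union bound. Under the alternative, one term is the modulus of a Gaussian variable with variance $1$ and absolute mean at least $(1+\eta)\sqrt{2(1-\varepsilon)\log n_\sigma}$. So the type II error tends to zero as well.

(2) By Theorem 3.2 there are normalized $u\in\Sigma_s$ with $\|X_{\Theta_\sigma}u\|\to0$. Let $n_\sigma\to\infty$ so slowly that $\|X_{\Theta_\sigma}u\|^2\log n_\sigma\to0$. Let $\mathcal F_\sigma$ be any set of $n_\sigma$ normalized elements of $\Sigma_s$ containing $u$. The total variation distance between the laws of the data under $f=0$ and $f=\mu u$ is at most $\mu\|X_{\Theta_\sigma}u\|/\sigma$. For $\mu=M\sigma\sqrt{\log n_\sigma}$ this tends to zero. ∎

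*Proof of Corollary 3.5.* (1) Let $\mathcal V$ be the span. The map $G:X_\Theta f\mapsto\sqrt{1-\varepsilon}\,Xf$ is a linear contraction from $X_\Theta\mathcal V$ to $X\mathcal V$. Project the data onto $X_\Theta\mathcal V$, apply $G$, and add independent Gaussian noise with covariance $\sigma^2(\mathrm{id}-GG^*)$. The result has the law of the complete data with signal $\sqrt{1-\varepsilon}\,f$, projected onto $X\mathcal V$. This projection is a sufficient statistic, so every test for complete data can be imitated.

(2) There are at most $N^s$ spaces $X_\Theta\operatorname{span}\{u_k:k\in I'\}$ with $\#I'=s$. By Gaussian concentration, with probability at least $1-1/N$ the projection of $W$ onto each of them has norm at most

$$\sqrt s+\sqrt{2(s+1)\log N}<3\sqrt{s\log N}.$$

Reject if some projection of $Y_\sigma$ has norm at least $3\sigma\sqrt{s\log N}$. Under the alternative $\|X_\Theta f\|\ge6\sigma\sqrt{s\log N}$, so both errors are at most $1/N$. ∎

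*Proof of Corollary 3.6.* Let $z=\tilde c-c$, and let the minimum $\tau$ in the statement be attained at $I'$. From $\|\tilde c\|_1\le\|c\|_1$ we get

$$\|z\|_1\le2\sum_{k\in I'}|z_k|+2\tau\le2\sqrt s\,\|z\|_2+2\tau.$$

By (3.2),

$$4\eta^2\ge\|X_\Theta f_z\|^2\ge\tfrac12\|Xf_z\|^2-8\varepsilon\|z\|_2^2-8\varepsilon\tau^2/s.$$

For small $\varepsilon$, the claim follows from (2.2). ∎
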